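# Short Proofs of Limitations of One-Hidden-Layer Perceptron Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Short self-contained proofs are given of Kůrková's lower bounds on the complexity of shallow perceptron networks on finite domains. The theorem that almost every function has large variation is obtained from one covering by equal balls, verified by one algebraic identity. The companion theorem on functions induced by Hadamard matrices is obtained by summing a geometric series, without Lindsey's lemma or any partition into submatrices. Both arguments give slightly stronger bounds than the original ones.

## 1 Introduction

A network with one hidden layer of perceptrons can compute any function on a finite domain, but it may need many units or large output weights. This cost is measured by a variational norm, introduced by Barron [2] for half-spaces and by Kůrková [8] for general dictionaries. The main result of Kůrková's paper [9] states that a uniformly random function on a large domain has large variation with overwhelming probability (Theorem 3 and Corollary 1 there). It is complemented by an explicit lower bound for functions induced by Hadamard matrices (Theorem 5 there). These results were developed further in [10, 11].

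The probabilistic proof in [9] rests on a cited estimate of the measure of spherical caps. The simplest proof of that estimate known to us is due to Ball [1] and Tkocz [17]. It encloses the cone over a cap in a ball, using two different constructions depending on the size of the cap. The proof for Hadamard matrices repeatedly splits the matrix of a perceptron into constant submatrices and applies Lindsey's lemma to each. Such decompositions of threshold gates are standard in circuit complexity, from Hajnal et al. [7] to recent work [18].

Here we prove both results directly from the definitions. For the first, we keep the volume comparison of [1, 17], which is also the idea behind Elekes's bound on volumes of convex hulls [6]. Our contribution is a choice of balls that works for all values of the parameter and makes the verification an identity. For the second, we replace the decomposition by a Fourier expansion of the rows. This is the classical device behind the Pólya–Vinogradov inequality [5, Ch. 23]. The frequencies that we use, and the resulting sum of cosecants, occur in Mathias's work on triangular truncation [14]; see also [3, 13, 16]. None of these results is assumed below.

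Section 2 fixes notation. Section 3 proves the probabilistic theorem and applies it to perceptrons. Section 4 proves the theorem on Hadamard matrices. Section 5 compares the arguments with earlier ones.

## 2 Preliminaries

For a nonempty finite set $X\subset\mathbb R^d$, let $\mathscr F(X)$ be the space of real functions on $X$, with inner product $\langle f,g\rangle:=\sum_{x\in X}f(x)g(x)$ and norm $\|f\|:=\sqrt{\langle f,f\rangle}$. Let $S_r(X)$ be its sphere of radius $r>0$ centered at $0$, and let $\mu$ be the uniform probability measure on this sphere. Thus $\mu(E)$ is the fraction of the volume of the ball of radius $r$ occupied by the segments $[0,f]$, $f\in E$.

A *dictionary* is a nonempty finite set $G\subset\mathscr F(X)$. We write $\pm G:=G\cup -G$. The *$G$-variation* of $f$ is

$$\|f\|_G:=\inf\{c>0 \mid f/c\in\operatorname{conv}(\pm G)\},$$

where $\inf\emptyset=\infty$. If a shallow network represents $f$ as $\sum_i w_ig_i$ with $g_i\in G$, then $\sum_i|w_i|\ge\|f\|_G$. So large variation forces many units or large output weights.

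The dictionary of *signum perceptrons* $P_d(X)$ consists of the functions $x\mapsto\operatorname{sgn}(v\cdot x+t)$ on $X$, where $v\in\mathbb R^d$, $t\in\mathbb R$, and $\operatorname{sgn}(0):=1$. By increasing $t$ slightly, we can write each perceptron as the sign of an affine function with no zero on $X$. In particular, $\pm P_d(X)=P_d(X)$.

## 3 Variational Norms of Random Functions

We need only one property of variation, the finite case of a bound from [12].

**Proposition 1.** *If $\|f\|_G<c$, then $\langle f,g\rangle\ge\|f\|^2/c$ for some $g\in\pm G$.*

**Proof.** The function $f/c$ is a convex combination of elements $g\in\pm G$. So $\langle f,f/c\rangle$ is a weighted average of the numbers $\langle f,g\rangle$. □

The next theorem is [9, Theorem 3]. There it is stated with $2\operatorname{card}G$, which is at least $N$, in place of $N$.

**Theorem 2.** *Let $\operatorname{card}X=m$, let $G\subset\mathscr F(X)$ be a dictionary with $\|g\|\le r$ for all $g\in G$, and let $N:=\operatorname{card}(\pm G)$. Then for every $b>0$,*

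$$\mu(\{f\in S_r(X)\mid \|f\|_G\ge b\})\ \ge\ 1-N e^{-\frac{m}{2b^2}}.$$

**Proof.** By scaling, assume $r=1$. Put $\varepsilon:=1/b$, $\delta:=\varepsilon^2/2$, and $E:=\{f\in S_1(X)\mid\|f\|_G<b\}$. We may assume $E\neq\emptyset$.

For $f\in E$, Proposition 1 gives $g\in\pm G$ with $\varepsilon\le\langle f,g\rangle\le1$. The closed ball with center $(\varepsilon-\delta)g$ and radius $1-\delta$ contains $0$, because $0<\varepsilon-\delta\le1-\delta$. It also contains $f$, because

$$\|f-(\varepsilon-\delta)g\|^2\le 1-2\varepsilon(\varepsilon-\delta)+(\varepsilon-\delta)^2=1-\varepsilon^2+\delta^2=(1-\delta)^2 .$$

Hence $N$ balls of radius $1-\delta$ cover all the segments $[0,f]$, $f\in E$. Comparing volumes gives $\mu(E)\le N(1-\delta)^m\le Ne^{-m\delta}$. □

To apply Theorem 2 to perceptrons, we have to count them. The count is classical, and for completeness we include the recursion of Schläfli [15] and Cover [4].

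**Proposition 3.** *If $X\subset\mathbb R^d$ and $\operatorname{card}X=m\ge d$, then $\operatorname{card}P_d(X)\le 2m^d/d!$.*

**Proof.** Let $C(m,d)$ be the largest number of open orthants of $\mathbb R^m$ met by a linear subspace $V$ of dimension at most $d+1$. The affine functions on $X$ form such a subspace, so $\operatorname{card}P_d(X)\le C(m,d)$. We show by induction on $m\ge1$ that $C(m,d)\le 2m^d/d!$ for $0\le d\le m$.

For $d=0$, a line meets at most two open orthants. For $d=m$, there are only $2^m$ orthants, and $m^m/m!=\prod_{k=1}^{m-1}(1+1/k)^k\ge2^{m-1}$.

Let $0<d<m$. We may assume that the last coordinate does not vanish identically on $V$, so its kernel $W\subset V$ has dimension at most $d$. Suppose that a sign pattern of the first $m-1$ coordinates occurs in $V$ with both signs of the last coordinate. Then by convexity it also occurs in $W$. Therefore

$$C(m,d)\le C(m-1,d)+C(m-1,d-1)\le\frac{2\left((m-1)^d+d(m-1)^{d-1}\right)}{d!}\le\frac{2m^d}{d!}.\qquad\square$$

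Since $\pm P_d(X)=P_d(X)$ and every perceptron has norm $\sqrt m$, we obtain [9, Corollary 1] with the factor $4$ improved to $2$.

**Corollary 1.** *If $X\subset\mathbb R^d$, $\operatorname{card}X=m\ge d$, and $b>0$, then*

$$\mu(\{f\in S_{\sqrt m}(X)\mid\|f\|_{P_d(X)}\ge b\})\ \ge\ 1-2\,\frac{m^d}{d!}\,e^{-\frac{m}{2b^2}}.$$

For $X=\{0,1\}^d$ and $b=2^{d/4}$, the right-hand side tends to $1$ as $d\to\infty$. So almost every function of norm $2^{d/2}$ on the Boolean cube has exponentially large variation.

The condition $m\ge d$ is not written in [9], but some such condition is necessary. For $m=1$, $d=3$ and $b=2$, the probability is $0$, while the bound printed there is positive. For $m<d$, the counting inequality used in [9] reads $2^m\le 2m^d/d!$. Whenever it is true, Corollary 1 also holds, since $N\le 2^m$.

## 4 Explicit Functions with Large Variations

A *Hadamard matrix* of order $m$ is a matrix $M\in\{-1,1\}^{m\times m}$ with $M^{\mathsf T}M=mI$. If $m>1$, orthogonality of two columns forces $m$ to be even. We index rows and columns by $0,\dots,m-1$.

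The next theorem sharpens [9, Theorem 5]. The idea is that, at the $m$-th roots of $-1$, the moduli of the Fourier coefficients of a step from $-1$ to $1$ do not depend on where the step occurs.

**Theorem 4.** *Let $M$ be a Hadamard matrix of order $m>2$. Let $X=\{x_0,\dots,x_{m-1}\}\times\{y_0,\dots,y_{m-1}\}$ be a product of two $m$-element subsets of $\mathbb R^d$, and let $f_M(x_i,y_j):=M_{i,j}$. Then*

$$\|f_M\|_{P_{2d}(X)}\ \ge\ \frac{\sqrt m}{2+\ln(m/4)}\ \ge\ \frac{\sqrt m}{\log_2m}.$$

**Proof.** Let $g\in P_{2d}(X)$ have the matrix $A_{i,j}=\operatorname{sgn}(u\cdot x_i+v\cdot y_j+t)$. Permute the columns of both $A$ and $M$ so that $v\cdot y_j$ is nondecreasing. Then $M$ is still a Hadamard matrix, and each row of $A$ consists of some number $k\in\{0,\dots,m\}$ of entries $-1$ followed by entries $1$.

For each of the $m$ complex numbers $z$ with $z^m=-1$, put $e_z:=(1,z,\dots,z^{m-1})^{\mathsf T}$. These vectors have norm $\sqrt m$. They are mutually orthogonal, since the ratio of two different values of $z$ is an $m$-th root of unity other than $1$. Each coordinate of $Ae_z$ has the form

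$$-\sum_{j=0}^{k-1}z^j+\sum_{j=k}^{m-1}z^j=\frac{2z^k-1-z^m}{1-z}=\frac{2z^k}{1-z}.$$

Thus $\|Ae_z\|=2\sqrt m/|1-z|$, while $\|Me_z\|=\sqrt m\,\|e_z\|=m$. Parseval's identity in each row and the Cauchy–Schwarz inequality give

$$\langle f_M,g\rangle=\frac1m\sum_z\langle Me_z,Ae_z\rangle_{\mathbb C^m}\le m^{3/2}L,\qquad\text{where } L:=\sum_z\frac{2}{m|1-z|}.$$

As $\|f_M\|^2=m^2$, Proposition 1 yields $\|f_M\|_{P_{2d}(X)}\ge\sqrt m/L$.

It remains to estimate $L$. The numbers $z$ have arguments $\pm\pi l/m$ with $l=1,3,\dots,m-1$. By concavity of the sine, $m\sin\frac{\pi l}{2m}\ge l$ for these $l$, and $m\sin\frac{\pi}{2m}\ge 3\sin\frac\pi6=\frac32$. By convexity, $2/l\le\int_{l-1}^{l+1}ds/s$ for $l\ge5$. Separating the terms $l=1$ and $l=3$, we get

$$L=\sum_{l=1,3,\dots,m-1}\frac{2}{m\sin\frac{\pi l}{2m}}\le\frac43+\frac23+\int_4^m\frac{ds}{s}=2+\ln\frac m4\le 2+\log_2\frac m4=\log_2m.\qquad\square$$

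The orders $m=1,2$ are not excluded in [9], but they have to be. For $m=1$, the bound $\sqrt m/\log_2m$ is undefined. For $m=2$, the single perceptron $\operatorname{sgn}(3/2-x-y)$ on $\{0,1\}^2$ is induced by a Hadamard matrix and has variation $1<\sqrt2$.

Taking $m=2^{d/2}$ recovers the exponential bound of [9] on the Boolean cube.

**Corollary 2.** *Let $d\ge4$ be even, let $X=\{0,1\}^{d/2}\times\{0,1\}^{d/2}$, and let $M$ be a Hadamard matrix of order $2^{d/2}$, for instance $M_{x,y}=(-1)^{x\cdot y}$. Then*

$$\|f_M\|_{P_d(X)}\ge\frac{2^{d/4}}{d/2}.$$

## 5 Discussion

The closest predecessor of the proof of Theorem 2 is the argument of [1, 17]. For a unit vector $g$, it uses the ball with center $\varepsilon g$ and radius $\sqrt{1-\varepsilon^2}$. That ball contains the origin only when $\varepsilon\le1/\sqrt2$. Larger $\varepsilon$ require a second ball, of radius $1/(2\varepsilon)$, and a separate check that $1/(2\varepsilon)\le e^{-\varepsilon^2/2}$ on $[1/\sqrt2,1]$. Moving the center toward the origin by $\varepsilon^2/2$ removes the case distinction, the second construction and this check. The complete proof is then about as long as the derivation in [9], which takes the cap estimate for granted.

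The proof of Theorem 4 treats the whole matrix at once. It does not need a simultaneous ordering of rows and columns, a discrepancy lemma, or a recursion, so no rounding arises when $m$ is not a power of two. Nor does it need the theory of Schur multipliers, from which [16] obtains a Fourier representation of the greater-than matrix. The resulting bound exceeds that of [9] by a factor tending to $1/\ln2$.

Apart from the parity of $m$, the Hadamard property entered only through the value of $\|Me_z\|$. The same proof therefore shows that every matrix $M\in\{-1,1\}^{m\times m}$ of even order $m\ge4$ and spectral norm $\sigma$ satisfies

$$\|f_M\|_{P_{2d}(X)}\ge\frac{m}{\sigma\,(2+\ln(m/4))}.$$
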